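\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage{booktabs,framed,enumitem}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ECT}{\mathrm{ECT}}
\newcommand{\coface}{\mathrm{coface}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ms}[1]{\{\!\{#1\}\!\}}

\title{Geometry-Aware Simplicial Message Passing at Optimal Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simplicial message passing attains the power of the Geometric Simplicial Weisfeiler--Lehman (GSWL) test on each finite family of complexes in $\R^d$, with parameters and a hidden dimension that depend on the family. Injective aggregation handles continuous families, but it requires hidden dimension at least $nd$ on $n$ vertices. We remove the dependence on both the family and $n$. We show that (i)~at every depth, a single smooth network with states and messages of dimension $5d+2$ matches GSWL on \emph{all} finite embedded complexes; (ii)~hidden dimension $\lfloor 4d/3\rfloor+1$ suffices once the depth exceeds the dimension of the complexes; and (iii)~on meshes, the least possible hidden dimension is \emph{exactly} $d$. In particular, after three layers with three hidden channels, the multiset of states determines every triangle mesh in $\R^3$, whatever its size or vertex degrees. We also find the exact depth at which GSWL becomes complete, and we compute the full Euler Characteristic Transform (ECT) with one network.
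\end{abstract}

\section{Introduction}

A message passing architecture is usually called maximally expressive if it separates the same inputs as a Weisfeiler--Lehman (WL) test~\citep{xu,morris}. \citet{bodnar} developed this theory for abstract simplicial complexes, and \citet{wang} added vertex coordinates through their GSWL test. Their main realizability theorem fixes a \emph{finite} family of embedded complexes. It builds a network that matches GSWL on that family with hidden dimension $H\ge 3m$, where $m$ is the largest number of colors that the family exhibits in one round. Coordinates vary continuously, however, and the guarantee lapses as soon as one vertex moves.

The established way to treat continuous inputs is to make every aggregation injective, which costs about $2nd$ channels for $n$ vertices in $\R^d$~\citep{amir,hordan1,hordan2,sverdlov}. Growth in $n$ cannot be avoided on this route, because one vertex may have to store the positions of all the others. We take a different route. Individual states are allowed to collide, and we prove that the \emph{multiset} of states still determines the complex. For two different complexes to have the same multiset, many collisions must happen at once. We arrange that these collisions impose more independent equations than there are coordinates available to solve them.

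\paragraph{Our contributions.}
Throughout, $d\ge2$ is the ambient dimension and $D\ge1$ bounds the dimension of the simplices. Table~\ref{tab:comparison} compares the bounds.
\begin{enumerate}[leftmargin=*,itemsep=0.2em,topsep=0.2em]
\item \textbf{GSWL at finite depth:} We describe exactly what $L$ rounds of GSWL detect (Lemma~\ref{lem:structure}). Completeness on embedded complexes holds precisely when $L\ge\min\{D,d-1\}$ (Theorem~\ref{thm:depth}).
\item \textbf{Uniform realizability at optimal width:} One network, with hidden dimension depending only on $d$, matches GSWL on complexes of all sizes (Theorem~\ref{thm:main}). On meshes we reach $H=d$, which cannot be lowered (Proposition~\ref{prop:lower}).
\item \textbf{The full ECT:} One network yields exact ECT values for all complexes of dimension at most $D$, all directions and all thresholds (Theorem~\ref{thm:ect}). This also establishes the recovery property that \citet{wang} assume in their approximation result.
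\end{enumerate}

\begin{table}[t]
\centering\small
\caption{Dimensions that suffice to match GSWL. The second row is the order obtained by applying the cited graph constructions to the Hasse diagram.}
\label{tab:comparison}
\begin{tabular}{lllll}
\toprule
 & Inputs & Depth & Hidden dimension & Messages\\
\midrule
Wang and Rieck~\citep{wang} & one finite family & any & $3m$ & $3m$\\
Injective sums~\citep{amir,sverdlov} & at most $n$ vertices & any & $\Theta(nd)$ & $\Theta(nd)$\\
Theorem~\ref{thm:main}(a) & all embedded complexes & any & $5d+2$ & $5d+2$\\
Theorem~\ref{thm:main}(b) & all complexes & $\ge D+1$ & $\lfloor4d/3\rfloor+1$ & $2(D+1)d+2$\\
Theorem~\ref{thm:main}(c) & all meshes & $\ge D+1$ & $d$ (optimal) & $2(D+1)d+2$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Related work.}
For features from a countable alphabet, one channel suffices to simulate WL~\citep{xu,amir,bravo}. Thus the difficulty in our setting comes from the continuum of coordinates. \citet{dym} and \citet{amir} encode multisets of $n$ points in $\R^d$ by $2nd+1$ sums, and $nd$ continuous features are necessary~\citep{joshi,amir}. These encodings underlie uniform simulations of geometric WL tests whose width is about twice the intrinsic dimension of the input family~\citep{hordan1,hordan2,sverdlov}. More recently, \citet{baris} simulated higher-order layers on the Hasse diagram using lossless neighborhood encodings, whose dimension grows with a degree bound.

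We take the test, the architecture and the coordinate recovery lemma from \citet{wang}. Our genericity lemma is a standard transversality argument~\citep{golubitsky}, close in spirit to the finite witness theorem~\citep{dym,amir}. Recovering a measure from several non-injective images is also a theme in the theory of Kolmogorov superpositions~\citep{sternfeld}. What is new here is the design of the states and the count showing that a global collision is overdetermined at every size.

\begin{framed}
\noindent Earlier simulations reproduce the \emph{color of each simplex}, which takes at least $nd$ hidden channels. Matching the test only requires the \emph{multiset of states} to determine the multiset of colors. On meshes, $d$ channels are enough for this.
\end{framed}

\section{Background}

\subsection{Simplicial complexes and the GSWL test}

We identify each vertex with its position. A \emph{complex} $K$ in $\R^d$ is a finite nonempty family of nonempty finite subsets of $\R^d$ that contains every nonempty subset of each member. With this convention, the coordinate-preserving isomorphism of \citep{wang} is equality. The complex is \emph{embedded} if the affine map from its geometric realization to $\R^d$ is injective. It is a \emph{mesh} if every edge lies in a triangle. All pure complexes of dimension at least two are meshes, and meshes may intersect themselves.

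We write $\partial\sigma$ for the set of \emph{facets} of $\sigma$, its faces of one dimension less, and $\coface(\sigma)$ for the set of simplices having $\sigma$ as a facet. The \emph{degree} of $\sigma$ is $\deg\sigma=|\coface(\sigma)|$, and $b_\sigma$ is its barycenter. Distinct simplices of an embedded complex have distinct barycenters, since their relative interiors are disjoint.

Unless stated otherwise, we use the \emph{minimal initialization} of \citep{wang}: a vertex $v$ has color $c^{(0)}_v=(0,v)$, and every other simplex is colored by its dimension. GSWL then iterates
\[
c^{(\ell+1)}_\sigma=\Bigl(c^{(\ell)}_\sigma,\ \ms{c^{(\ell)}_\tau:\tau\in\partial\sigma},\ \ms{c^{(\ell)}_\rho:\rho\in\coface(\sigma)}\Bigr).
\]
We write $K_1\equiv_LK_2$ if the two multisets of round-$L$ colors agree. The \emph{coordinate recovery lemma} of \citep{wang} states that $c^{(L)}_\sigma$ determines the set $\sigma\subset\R^d$ whenever $\dim\sigma\le L$.

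\subsection{Simplicial message passing}

A \emph{network} of depth $L$ and hidden dimension $H$ computes states in $\R^H$ by $h^{(0)}_\sigma=E(c^{(0)}_\sigma)$ and
\begin{equation}\label{eq:network}
h^{(\ell+1)}_\sigma=\mu_\ell\Bigl(h^{(\ell)}_\sigma,\ \sum_{\tau\in\partial\sigma}\phi_\ell(h^{(\ell)}_\tau),\ \sum_{\rho\in\coface(\sigma)}\psi_\ell(h^{(\ell)}_\rho)\Bigr),\qquad 0\le\ell<L.
\end{equation}
Initial colors are padded with zeros to lie in one Euclidean space. The values of $\phi_\ell$ and $\psi_\ell$ are the \emph{messages}. The network is \emph{smooth} or \emph{continuous} if all of $E,\phi_\ell,\psi_\ell,\mu_\ell$ are, on their entire Euclidean domains. Its output is the multiset $\cH(K)=\ms{h^{(L)}_\sigma:\sigma\in K}$. The \emph{upper bound} of \citep{wang} states that $K_1\equiv_LK_2$ implies $\cH(K_1)=\cH(K_2)$ for every network of depth $L$.

\begin{definition}
A network of depth $L$ \emph{matches GSWL} on a class of complexes if $\cH(K_1)=\cH(K_2)\iff K_1\equiv_LK_2$ for all $K_1,K_2$ in the class.
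\end{definition}

Proposition~\ref{prop:readout} will convert this property into the corresponding statement for sum readouts. We also need the following result, which we apply only with $N=D+1$.

\begin{theorem}[{Amir et al.~\citep[Theorem~3.3]{amir}}]\label{thm:amir}
For every $N$ there is a map $f\colon\R^d\to\R^{2Nd+1}$ of the form $f(x)=\tanh(Wx+w)$ such that $X\mapsto\sum_{x\in X}f(x)$ is injective on multisets of at most $N$ points.
\end{theorem}

\subsection{The Euler characteristic transform}

For a direction $\nu\in S^{d-1}$, the \emph{entry time} of a simplex is $t_\nu(\sigma)=\max_{v\in\sigma}v\cdot\nu$. The ECT~\citep{turner} of an embedded complex is the function
\[
\ECT(K)(\nu,t)=\sum_{\sigma\in K}(-1)^{\dim\sigma}\,\mathbf 1\{t_\nu(\sigma)\le t\}.
\]

\section{The GSWL test at finite depth}

A single GSWL color can contain arbitrarily many coordinates, but across a complex this information is highly redundant. Define the \emph{combinatorial color} $\kappa^{(\ell)}_\sigma$ by the same recursion as $c^{(\ell)}_\sigma$, starting from $\kappa^{(0)}_\sigma=\dim\sigma$. There are only countably many such colors. Each determines its predecessors and the dimension, and for $\ell\ge1$ also the degree.

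\begin{restatable}[Structure of GSWL]{lemma}{structurelemma}\label{lem:structure}
We have $K_1\equiv_LK_2$ if and only if
\begin{enumerate}[label=(\roman*),itemsep=0pt,topsep=0.2em]
\item $K_1$ and $K_2$ have the same simplices of dimension at most $L$, and each of these has the same color $\kappa^{(L)}$ in both complexes; and
\item their multisets of colors $\kappa^{(L)}$ on simplices of dimension greater than $L$ agree.
\end{enumerate}
\end{restatable}

\citet{wang} show that $D$ rounds suffice for completeness. The lemma lets us find the exact number.

\begin{restatable}[Optimal depth]{theorem}{depththeorem}\label{thm:depth}
Let $1\le D\le d$. Then $L$ rounds of GSWL distinguish all embedded complexes of dimension at most $D$ in $\R^d$ if and only if $L\ge\min\{D,d-1\}$.
\end{restatable}

For instance, tetrahedral meshes embedded in $\R^3$ need only two rounds. Complete proofs of all our results are in Appendix~\ref{app:proofs}.

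\section{A size-independent network and its expressivity}

\begin{restatable}[Uniform realizability]{theorem}{maintheorem}\label{thm:main}
In each of the following cases, there is a single smooth network of depth $L$ and hidden dimension $H$ that matches GSWL on the entire class:
\begin{enumerate}[label=(\alph*),itemsep=0pt,topsep=0.2em]
\item all embedded complexes in $\R^d$, for any $L\ge0$, with $H=5d+2$;
\item all complexes of dimension at most $D$ in $\R^d$, for any $L\ge D+1$, with $H=\lfloor4d/3\rfloor+1$;
\item all meshes of dimension at most $D$ in $\R^d$, for any $L\ge D+1$, with $H=d$.
\end{enumerate}
In (a), the messages also have dimension $5d+2$. In (b) and (c), they have dimension $d+1$, except for the boundary messages of the last layer, which have dimension $2(D+1)d+2$.
\end{restatable}

In (b) and (c), the multiset $\cH(K)$ therefore determines $K$. There is no bound on the number of vertices or on the degrees, and the inputs need not be in general position.

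\begin{proof}[Proof sketch]
Each simplex computes its combinatorial color and its barycenter, and the last layer applies generic functions. Suppose that two complexes have the same output. Let $a$ be the number of vertices of the simplices that belong to just one of them. Contributions of common cofaces enter linearly and cancel, so equality of the outputs yields equations in the $ad$ coordinates of these vertices alone. A local count shows that more than $ad$ of the equations are independent. By transversality, one choice of the generic functions excludes all such systems at once.
\end{proof}

The value $H=d$ is optimal, and it is out of reach for any construction that is injective on colors.

\begin{restatable}[Width lower bounds]{proposition}{lowerprop}\label{prop:lower}
Consider a continuous network with messages of any dimension.
\begin{enumerate}[label=(\roman*),itemsep=0pt,topsep=0.2em]
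\item If $\cH$ distinguishes all sufficiently small perturbations of some embedded complex, then $H\ge d$.
\item If $L\ge2$ and $h^{(L)}_\sigma$ determines $c^{(L)}_\sigma$ on all embedded triangle meshes with $n\ge3$ vertices, then $H\ge nd$.
\end{enumerate}
\end{restatable}

The size of the input matters only when the multiset is pooled into one vector. By invariance of domain, a continuous injective pooling needs at least $nd$ coordinates. The dimension count of \citep{dym,amir} comes within a factor of about two of this.

\begin{restatable}[Sum readout]{proposition}{readoutprop}\label{prop:readout}
For every smooth network there are smooth functions $\Psi_1,\Psi_2,\ldots\colon\R^H\to\R$ such that the readouts
\[
z_n(K)=\sum_{\sigma\in K}(\Psi_1,\dots,\Psi_{2nd+1})(h^{(L)}_\sigma)
\]
satisfy $z_n(K_1)=z_n(K_2)\iff\cH(K_1)=\cH(K_2)$ for every $n$ and all complexes with at most $n$ vertices.
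\end{restatable}

On a finite family, each map is evaluated at finitely many points. It can then be replaced by an interpolating ReLU network, which gives the conclusion of the finite-family theorem of \citep{wang} with $5d+2$ in place of $3m$. On the infinite class of complexes with at most $n$ vertices, the maps can be chosen as finite feedforward networks with activations ReLU, $\tanh$ and $t\mapsto t^2$, with the same hidden dimensions (Appendix~\ref{app:finite}).

\paragraph{Richer initializations.}
\citet{wang} also allow coordinate-derived features on higher simplices. If $L\ge\min\{D,d-1\}$, the encoder can discard them by Theorem~\ref{thm:depth}, so (a) holds for every initialization on embedded complexes of dimension at most $D$. The same applies to (b) and (c). If the features include the barycenters, as in the experiments of \citep{wang}, our proof of (a) shows more: for every $L\ge1$, a network with $H=5d+2$ distinguishes all embedded complexes.

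\section{Connection to the Euler characteristic transform}

The exact ECT theorem of \citep{wang} concerns a finite family and a finite grid of queries. Both restrictions can be dropped. We ask each simplex to report its own entry times, so here individual states must be injective.

\begin{restatable}[Exact full ECT]{theorem}{ecttheorem}\label{thm:ect}
There are a smooth network of depth $D$ with $H=2(D+1)d+2$ and a continuous map $T\colon\R^H\times\R^d\to\R$ such that $T(h^{(D)}_\sigma,\nu)=t_\nu(\sigma)$ for every embedded complex $K$ of dimension at most $D$, every $\sigma\in K$ and every $\nu\in S^{d-1}$. Hence
\[
\ECT(K)(\nu,t)=\sum_{\sigma\in K}(-1)^{\dim\sigma}\,\mathbf 1\{T(h^{(D)}_\sigma,\nu)\le t\}\qquad\text{for all }(\nu,t).
\]
For every compact $\Omega\subset\R^d$ and $\delta>0$, all maps can be replaced by ReLU networks so that the entry times are correct to within $\delta$ on all such complexes with vertices in $\Omega$.
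\end{restatable}

The last statement is the hypothesis of the approximation corollary in \citep{wang}. It holds here with the same weights for all triangulations.

\section{Conclusion}

The hidden dimension needed to match GSWL is governed by the ambient space alone. It is linear in $d$ at every depth, and with $D+1$ layers it equals $d$ on meshes.

\paragraph{Limitations.}
When edges that lie in no triangle are allowed, we place the optimal hidden dimension only between $d$ and $\lfloor4d/3\rfloor+1$. We do not claim that our message dimensions are optimal. Below the completeness depth, we treat the minimal initialization and, for $L\ge1$, initializations containing the barycenters, but not arbitrary features. Finally, our results concern exact real arithmetic. The network for all sizes comes from a Baire category argument, and we make no claim about separation margins or training.

\begin{thebibliography}{99}\small
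\bibitem[Amir et~al.(2023)]{amir} T.~Amir, S.~J. Gortler, I.~Avni, R.~Ravina, and N.~Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. In \emph{NeurIPS}, 2023. arXiv:2306.06529.
\bibitem[Baris(2026)]{baris} N.~Baris. Hasse refinement and message-passing depth for sheaf-inspired learning. arXiv:2611.34968, 2026.
\bibitem[Bodnar et~al.(2021)]{bodnar} C.~Bodnar, F.~Frasca, Y.~G. Wang, N.~Otter, G.~Mont\'ufar, P.~Li\`o, and M.~Bronstein. Weisfeiler and Lehman go topological: Message passing simplicial networks. In \emph{ICML}, 2021.
\bibitem[Bravo et~al.(2024)]{bravo} C.~Bravo, A.~Kozachinskiy, and C.~Rojas. On dimensionality of feature vectors in MPNNs. arXiv:2402.03966, 2024.
\bibitem[Cai et~al.(1992)]{cfi} J.-Y. Cai, M.~F\"urer, and N.~Immerman. An optimal lower bound on the number of variables for graph identification. \emph{Combinatorica}, 12, 1992.
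\bibitem[Dym and Gortler(2022)]{dym} N.~Dym and S.~J. Gortler. Low-dimensional invariant embeddings for universal geometric learning. arXiv:2205.02956, 2022.
\bibitem[Golubitsky and Guillemin(1973)]{golubitsky} M.~Golubitsky and V.~Guillemin. \emph{Stable Mappings and Their Singularities}. Springer, 1973.
\bibitem[Hordan et~al.(2023)]{hordan1} S.~Hordan, T.~Amir, S.~J. Gortler, and N.~Dym. Complete neural networks for complete Euclidean graphs. arXiv:2301.13821, 2023.
\bibitem[Hordan et~al.(2024)]{hordan2} S.~Hordan, T.~Amir, and N.~Dym. Weisfeiler Leman for Euclidean equivariant machine learning. In \emph{ICML}, 2024. arXiv:2402.02484.
\bibitem[Joshi et~al.(2023)]{joshi} C.~K. Joshi, C.~Bodnar, S.~V. Mathis, T.~Cohen, and P.~Li\`o. On the expressive power of geometric graph neural networks. In \emph{ICML}, 2023.
\bibitem[Leshno et~al.(1993)]{leshno} M.~Leshno, V.~Y. Lin, A.~Pinkus, and S.~Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. \emph{Neural Networks}, 6, 1993.
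\bibitem[Morris et~al.(2019)]{morris} C.~Morris, M.~Ritzert, M.~Fey, W.~L. Hamilton, J.~E. Lenssen, G.~Rattan, and M.~Grohe. Weisfeiler and Leman go neural: Higher-order graph neural networks. In \emph{AAAI}, 2019.
\bibitem[Sternfeld(1985)]{sternfeld} Y.~Sternfeld. Dimension, superposition of functions and separation of points, in compact metric spaces. \emph{Israel Journal of Mathematics}, 50, 1985.
\bibitem[Sverdlov and Dym(2024)]{sverdlov} Y.~Sverdlov and N.~Dym. On the expressive power of sparse geometric MPNNs. arXiv:2407.02025, 2024.
\bibitem[Turner et~al.(2014)]{turner} K.~Turner, S.~Mukherjee, and D.~M. Boyer. Persistent homology transform for modeling shapes and surfaces. \emph{Information and Inference}, 3, 2014.
\bibitem[Wang and Rieck(2026)]{wang} E.~X. Wang and B.~Rieck. Geometry-aware simplicial message passing. arXiv:2605.06061, 2026.
\bibitem[Xu et~al.(2019)]{xu} K.~Xu, W.~Hu, J.~Leskovec, and S.~Jegelka. How powerful are graph neural networks? In \emph{ICLR}, 2019.
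\end{thebibliography}

\appendix
\section{Full proofs}\label{app:proofs}

When comparing two complexes, put $\varepsilon(\sigma)=\mathbf 1\{\sigma\in K_1\}-\mathbf 1\{\sigma\in K_2\}$. A simplex of $K_1\cup K_2$ is \emph{exclusive} if $\varepsilon(\sigma)\ne0$ and \emph{common} otherwise. Every simplex containing an exclusive simplex is exclusive. We will often use that two distinct $k$-simplices share at most one facet, and that if they share one, their barycenters differ.

\subsection{GSWL at finite depth}

\structurelemma*
\begin{proof}
Erasing the coordinates in $c^{(L)}_\sigma$ gives $\kappa^{(L)}_\sigma$. Together with coordinate recovery, this shows that $K_1\equiv_LK_2$ implies (i) and (ii).

For the converse, we first note:
\begin{equation}\label{eq:blind}
\text{if $\dim\sigma>\ell$, then $c^{(\ell)}_\sigma$ is a fixed function of $\kappa^{(\ell)}_\sigma$.}
\end{equation}
This holds for $\ell=0$. It follows for larger $\ell$ by induction, because $\sigma$, its facets and its cofaces all have dimension greater than $\ell-1$. By (ii), the round-$L$ colors in dimensions greater than $L$ therefore agree as multisets.

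We now show by induction on $\ell\le L$ that each $\sigma$ with $\dim\sigma\le L$ has the same color $c^{(\ell)}_\sigma$ in both complexes. The case $\ell=0$ is immediate. For $\ell\ge1$, the induction hypothesis covers $\sigma$ and its facets. If $\dim\sigma<L$, it also covers the cofaces, which are common by (i). If $\dim\sigma=L$, then by \eqref{eq:blind} the multiset of round-$(\ell-1)$ colors of the cofaces is determined by $\kappa^{(\ell)}_\sigma$, which is the same in both complexes by (i).
\end{proof}

\depththeorem*
\begin{proof}
\emph{Sufficiency.} For $L\ge D$, use Lemma~\ref{lem:structure}(i). The remaining case is $D=d$ and $L=d-1\ge1$. If $K_1\equiv_LK_2$, the complexes share their $(d-1)$-skeleton $S$, and each $(d-1)$-simplex has the same degree in both. Hence every facet of an exclusive $d$-simplex lies in a second exclusive $d$-simplex.

The interior of a $d$-simplex of either complex is open, connected and disjoint from $|S|$, and its boundary lies in $|S|$. So it is a component of $\R^d\setminus|S|$. In particular, distinct $d$-simplices of $K_1\cup K_2$ have disjoint interiors.

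Suppose the union $U$ of the closed exclusive $d$-simplices is nonempty. Choose a line that meets $U$ and avoids the $(d-2)$-skeleton. Its last point in $U$ lies in the relative interior of a facet of an exclusive simplex. A second exclusive simplex contains that facet and must lie on its other side. The point is therefore interior to $U$, a contradiction.

\emph{Necessity.} We use a parity construction in the style of \citet{cfi}. Put $k=\min\{D,d-1\}$. Let $K_+$ and $K_-$ be generated by the simplices $\{\pm e_1,\dots,\pm e_{k+1}\}$, with one sign chosen per index, that have an even and an odd number of minus signs, respectively. Both lie in the boundary complex of the cross-polytope in $\R^{k+1}\subseteq\R^d$, so they are embedded. They are distinct, share their $(k-1)$-skeleton, and have $2^k$ simplices of dimension $k$ each. In both, a $j$-simplex has degree $2(k-j)$ for $j\le k-2$, degree $1$ for $j=k-1$, and degree $0$ for $j=k$. By induction, $\kappa^{(\ell)}_\sigma$ depends only on $\ell$ and $\dim\sigma$. Lemma~\ref{lem:structure} gives $K_+\equiv_LK_-$ for all $L<k$.
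\end{proof}

\subsection{Tools for the construction}\label{app:tools}

\paragraph{Generic functions.}
A \emph{system of $R$ equations in $q$ unknowns} is a family of linear functionals on $C^\infty(\R^p)$ of the form
\[
\Lambda_i(u)g=\sum_{j=1}^N\alpha_{ij}(u)\,g(y_j(u)),\qquad 1\le i\le R,\quad u\in\R^q,
\]
where $\alpha_{ij}\colon\R^q\to\R$ and $y_j\colon\R^q\to\R^p$ are smooth. A function $g$ \emph{avoids} the system if there is no $u$ at which $\Lambda_1(u),\dots,\Lambda_R(u)$ are linearly independent and all vanish on $g$.

\begin{lemma}\label{lem:generic}
Given countably many systems, each with more equations than unknowns, some $g\in C^\infty(\R^p)$ avoids all of them. Given finitely many, $g$ can be a polynomial.
\end{lemma}
\begin{proof}
Fix one system, and let $W$ be the space of polynomials of degree at most $N'$, for any $N'\ge N$. These interpolate arbitrary values at any $N$ or fewer distinct points. So the $\Lambda_i(u)$ are independent exactly when their restrictions to $W$ are, and the set $U$ of such $u$ is open.

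For any smooth $g$, the map $U\times W\to\R^R$ given by $(u,w)\mapsto\Lambda(u)(g+w)$ is a submersion. Its zero set is empty or a manifold of dimension $q+\dim W-R<\dim W$, so its projection to $W$ has measure zero. Thus $g+w$ avoids the system for almost every $w\in W$. Taking $g=0$ and a common $N'$ proves the second claim.

For compact $C\subset U$, the set of $g$ with $\Lambda(u)g\ne0$ for all $u\in C$ is open in the Fr\'echet space $C^\infty(\R^p)$. We have just shown that it is dense. Each $U$ is a countable union of compact sets, so Baire's theorem proves the first claim.
\end{proof}

The lemma applies equally to a countable family of unknown functions, by writing $g_i=g(\,\cdot\,,i)$ for one function $g$ on $\R^{p+1}$. Evaluations at distinct pairs (point, index) are linearly independent. Below, equations are called \emph{independent} when their functionals are.

\paragraph{Discrete data.}
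Number all combinatorial colors by positive integers, and let $P_j$ be the $j$-th prime. A simplex of color $j$ sends $\log P_j$ in one coordinate of each message. This is a variant of the usual encoding of countable multisets~\citep{xu}. The exponential of a received sum is a positive integer whose factorization gives the multiset of the senders' colors. Hence $\kappa^{(\ell+1)}_\sigma$ is a function of three integers, each obtained smoothly from the input of $\mu_\ell$.

Smooth maps can branch arbitrarily on such integers. Let $F_j$, $j\in\Z^k$, be smooth maps, and let $\chi$ be a smooth function supported in $(-\frac12,\frac12)^k$ with $\chi(0)=1$. Then $(t,y)\mapsto\sum_j\chi(t-j)F_j(y)$ is smooth and equals $F_j(y)$ at $t=j$. We may therefore specify $E,\phi_\ell,\psi_\ell,\mu_\ell$ separately for each combinatorial color.

\paragraph{Barycenters and simplex codes.}
If $\dim\sigma=k\ge1$, then
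\begin{equation}\label{eq:bary}
b_\sigma=\frac1{k+1}\sum_{\tau\in\partial\sigma}b_\tau,\qquad v=(k+1)b_\sigma-k\,b_{\sigma\setminus\{v\}}\quad\text{for }v\in\sigma.
\end{equation}
By the first identity, messages of dimension $d+1$ let each simplex hold $\kappa^{(\ell)}_\sigma$ after round $\ell$, together with $b_\sigma$ if $\dim\sigma\le\ell$. We call this \emph{barycenter propagation}.

Put $B(\sigma)=\{b_\tau:\tau\in\partial\sigma\}$ for $k\ge1$, and $B(v)=\{v\}$ for a vertex. By \eqref{eq:bary}, the set $B(\sigma)$ determines $\sigma$. Take $f$ from Theorem~\ref{thm:amir} with $N=D+1$, and define
\begin{equation}\label{eq:code}
p_\sigma=\sum_{b\in B(\sigma)}f(b)\in\R^{2(D+1)d+1}.
\end{equation}
This code depends smoothly on the vertices and is injective on simplices of dimension at most $D$.

\subsection{Uniform realizability}

\maintheorem*

By the upper bound of \citep{wang}, it suffices in each case to show that $\cH(K_1)=\cH(K_2)$ implies $K_1\equiv_LK_2$.

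\begin{proof}[Proof of (a)]
\emph{Network.} Let $G\colon\R^d\to\R^{4d+1}$ be a smooth map, chosen below. Run barycenter propagation, and append $G(b_\tau)$ to the boundary messages. This realizes the states
\[
h^{(\ell)}_\sigma=\begin{cases}\bigl(\kappa^{(\ell)}_\sigma,\ b_\sigma,\ \sum_{\tau\in\partial\sigma}G(b_\tau)\bigr)&\text{if }\dim\sigma\le\ell,\\[2pt]\bigl(\kappa^{(\ell)}_\sigma,\ 0,\ 0\bigr)&\text{otherwise.}\end{cases}
\]
States and messages have dimension $1+d+(4d+1)=5d+2$.

Suppose $\cH(K_1)=\cH(K_2)$. Condition (ii) of Lemma~\ref{lem:structure} is read off from the first coordinate. We prove (i) by induction on the dimension $k\le L$. It is enough to show that no $k$-simplex is exclusive, because the distinct barycenters then force the colors to agree simplex by simplex. For $k=0$ this is clear. Let $k\ge1$, and suppose that exclusive $k$-simplices exist. Let $a\ge1$ be the number of vertices they involve and $F$ the number of facets they involve.

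\emph{Equations.} The last two blocks of $h^{(L)}_\sigma$ depend only on the set $\sigma$. After cancelling the common $k$-simplices, we obtain a bijection $\pi$ from the $k$-simplices of $K_1\setminus K_2$ to those of $K_2\setminus K_1$ such that $b_\sigma=b_{\pi\sigma}$ and
\begin{equation}\label{eq:rows}
\sum_{\tau\in\partial\sigma}G(b_\tau)-\sum_{\tau\in\partial\pi\sigma}G(b_\tau)=0.
\end{equation}
Since their barycenters agree, $\sigma$ and $\pi\sigma$ share no facet. Consider the matrix with rows $\mathbf 1_{\partial\sigma}-\mathbf 1_{\partial\pi\sigma}$ and columns indexed by the $F$ facets. It has no zero column, and each row has $2(k+1)$ nonzero entries. Let $R_0$ be its rank. The supports of $R_0$ rows forming a basis cover all columns, so
\begin{equation}\label{eq:rank}
F\le2(k+1)R_0.
\end{equation}
The facets lie in the common embedded $(k-1)$-skeleton, so their barycenters are distinct. Thus \eqref{eq:rows} contains $(4d+1)R_0$ independent scalar equations for $G$.

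\emph{Count.} By induction and since $L\ge1$, each $(k-1)$-simplex has the same degree in both complexes. Every facet of an exclusive $k$-simplex therefore lies in another one. Let $v$ be a vertex of an exclusive $k$-simplex $\sigma_0$. Across the $k$ facets of $\sigma_0$ that contain $v$, choose further exclusive $k$-simplices $\sigma_1,\dots,\sigma_k$. These are distinct. Each $\sigma_i$ has $k$ facets containing $v$, of which at most $i$ are facets of $\sigma_0,\dots,\sigma_{i-1}$. So $v$ lies in at least $k(k+1)/2$ of the $F$ facets. Every facet has $k$ vertices, which gives $F\ge a(k+1)/2$. With \eqref{eq:rank} we obtain $R_0\ge a/4$, and hence $(4d+1)R_0>ad$.

\emph{Choice of $G$.} Regard the $ad$ coordinates as unknowns. The selected equations form a system that is specified by a finite list of pairs of subsets of $\{1,\dots,a\}$. Over all $a$ and $k$, there are countably many such systems. By Lemma~\ref{lem:generic}, we can choose $G$ in advance to avoid every one that has more equations than unknowns. This contradicts \eqref{eq:rows} and completes the induction.

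Finally, if the initialization contains the barycenters, the encoder loads $b_\sigma$ for every simplex. For any $L\ge1$, all final states then take the first form above. The same induction runs through all dimensions and yields $K_1=K_2$.
\end{proof}

\begin{proof}[Proof of (b) and (c)]
Write $H=d+s$, where $s=\lfloor d/3\rfloor+1$ in (b) and $s=0$ in (c). Put $r=\lfloor H/2\rfloor$. Since $H\ge2$,
\begin{equation}\label{eq:split}
H/3\le r\le H/2\le H-r.
\end{equation}

\emph{Step 1: the network.}
The encoder applies $\tanh$ to each coordinate. This map is injective, and we will not use embeddedness, so we may assume that all vertices lie in $(-1,1)^d$. We store an integer $j$ and a vector $y\in[-1,1]^H$ together as
\[
\langle j,y\rangle=4je_1+y\in\R^H.
\]
Both are recovered smoothly by means of a smooth function $J\colon\R\to\R$ that equals $j$ on each interval $[4j-1,4j+1]$.

The first $L-1$ layers perform barycenter propagation. The states are $\langle\kappa^{(\ell)}_\sigma,(b_\sigma,0)\rangle$, with $b_\sigma$ replaced by $0$ while $\dim\sigma>\ell$. Since $L-1\ge D$, every simplex then holds its barycenter. In the last layer, the boundary messages carry $f(b_\tau)$ in place of $b_\tau$. The update of $\sigma$ thus has access to $\kappa^{(L)}_\sigma$, to the code $p_\sigma$ of \eqref{eq:code}, and to
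\[
\beta_\sigma=\sum_{\rho\in\coface(\sigma)}b_\rho,\qquad w_\sigma=(1,\ \deg\sigma,\ \beta_\sigma)\in\R^{d+2}.
\]
We use smooth functions of the code, chosen in Step 3: maps $G_0,G_1,\dots$ with values in $\R^{H-r}$, a map $A$ with values in $\R^{r\times(d+2)}$, and a map $A'$ with values in $\R^{s\times d}$. The final states are
\begin{align*}
h^{(L)}_v&=\bigl\langle\kappa^{(L)}_v,\ \tanh\bigl(v,\ A'(p_v)\beta_v\bigr)\bigr\rangle&&\text{for vertices,}\\
h^{(L)}_\sigma&=\bigl\langle0,\ \tanh\bigl(G_{\deg\sigma}(p_\sigma),\ A(p_\sigma)w_\sigma\bigr)\bigr\rangle&&\text{for }\dim\sigma\ge1.
\end{align*}
The block involving $A'$ is absent in (c). The message dimensions are as stated.

\emph{Step 2: where the complexes differ.}
Suppose $\cH(K_1)=\cH(K_2)$ but $K_1\ne K_2$. An index $1$ or $2$ indicates the complex in which a quantity is computed. The vertex states show that the complexes have the same vertices, each with the same color $\kappa^{(L)}_v$.

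By induction on $k$, the color $\kappa^{(k)}_\sigma$ determines the number of chains that start at $\sigma$ and pass $k$ times to a coface. For a vertex, this is $k!$ times the number of $k$-simplices containing it. Since $L\ge D$, we conclude:
\begin{equation}\label{eq:balance}
\text{for each $k$, every vertex lies in equally many $k$-simplices of $K_1\setminus K_2$ and of $K_2\setminus K_1$.}
\end{equation}
Call a vertex \emph{active} if it lies in an exclusive simplex, and let $a\ge1$ be the number of active vertices.

For $\sigma\in K_1\cup K_2$ of positive dimension, set $w^i_\sigma=0$ if $\sigma\notin K_i$. Then
\begin{equation}\label{eq:delta}
\Delta_\sigma:=w^1_\sigma-w^2_\sigma=\Bigl(\varepsilon(\sigma),\ \sum_\rho\varepsilon(\rho),\ \sum_\rho\varepsilon(\rho)b_\rho\Bigr),
\end{equation}
where $\rho$ ranges over the exclusive cofaces of $\sigma$ in $K_1\cup K_2$. Call $\sigma$ \emph{changed} if $\Delta_\sigma\ne0$. A changed simplex is \emph{light} if it is common and has the same degree in both complexes, and \emph{heavy} otherwise. Every changed simplex is exclusive or has an exclusive coface, so all its vertices are active. From \eqref{eq:delta} we obtain two facts.
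\begin{enumerate}[label=(F\arabic*),itemsep=0pt,topsep=0.2em,leftmargin=3em]
\item If $\sigma$ is exclusive or has an odd number of exclusive cofaces, it is heavy.
\item If $\sigma$ has exactly two exclusive cofaces, it is changed. Indeed, either their signs agree, or the last block of $\Delta_\sigma$ is the difference of two distinct barycenters.
\end{enumerate}

\emph{Step 3: independent equations.}
An unchanged simplex of positive dimension has the same state in both complexes. After cancelling these, we obtain a state-preserving bijection $\pi$ from the changed simplices of $K_1$ to those of $K_2$. The arrows $\sigma\to\pi\sigma$ form a directed graph on the changed simplices. Each component is either a path with two exclusive ends and common interior nodes, or a cycle of common nodes, possibly a loop.

Each arrow gives the $H-r$ scalar equations
\begin{equation}\label{eq:arrow}
G_{\deg_1\sigma}(p_\sigma)-G_{\deg_2\pi\sigma}(p_{\pi\sigma})=0.
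\end{equation}
We omit \eqref{eq:arrow} for one arrow of each cycle that consists entirely of light simplices. The remaining equations are independent. To see this, split every common heavy node $\sigma$ into an outgoing copy $(\sigma,\deg_1\sigma)$ and an incoming copy $(\sigma,\deg_2\sigma)$. The retained arrows now form a forest. Its nodes correspond to distinct evaluations, and the signed incidence vectors of the edges of a forest are independent.

Each arrow also gives $A(p_\sigma)w^1_\sigma=A(p_{\pi\sigma})w^2_{\pi\sigma}$. Summing over all arrows of a component $C$ yields the $r$ scalar equations
\begin{equation}\label{eq:component}
\sum_{\sigma\in C}A(p_\sigma)\Delta_\sigma=0.
\end{equation}
Finally, let $V'$ be the set of vertices with $\beta^1_v\ne\beta^2_v$. Such vertices are active, and each gives the $s$ scalar equations
\begin{equation}\label{eq:vertex}
A'(p_v)\sum_{e}\varepsilon(e)b_e=0,
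\end{equation}
where $e$ ranges over the exclusive edges at $v$.

Each functional in \eqref{eq:component} and \eqref{eq:vertex} is nonzero, because the codes are distinct and the vectors being multiplied are nonzero. No two of these functionals use the same matrix entry at the same code, and none involves the $G_j$. All the selected equations are therefore independent.

We count them using \eqref{eq:split}.
\begin{itemize}[itemsep=0pt,topsep=0.2em]
\item A path with $j\ge2$ nodes gives $(j-1)(H-r)+r=H+(j-2)(H-r)\ge jH/2$ equations.
\item A cycle with $j$ nodes, at least one of them heavy, gives $j(H-r)+r\ge jH/2$ equations.
\item A cycle of $j$ light nodes gives $(j-1)(H-r)+r\ge jH/3$ equations.
\end{itemize}
The total number $R$ of equations thus satisfies
\begin{equation}\label{eq:count}
R\ge H\Bigl(\tfrac12\,\#\{\text{heavy simplices}\}+\tfrac13\,\#\{\text{light simplices}\}\Bigr)+s|V'|.
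\end{equation}

By \eqref{eq:delta}, the equations \eqref{eq:arrow}--\eqref{eq:vertex} involve only the $ad$ coordinates of the active vertices, and they depend smoothly on these. As a system, they are specified by finite combinatorial data on $\{1,\dots,a\}$: the exclusive simplices and their signs, the changed simplices and their degrees, the bijection $\pi$, the omitted arrows, and $V'$. There are countably many such systems. By Lemma~\ref{lem:generic}, we choose $G_0,G_1,\dots,A,A'$ in advance to avoid every one that has more equations than unknowns. To reach a contradiction, it remains to prove that $R>ad$.

\emph{Step 4: distributing the count among the vertices.}
Give each heavy simplex the charge $\frac12$ and each light simplex the charge $\frac13$. Each simplex divides its charge into equal \emph{shares} among its vertices. Let $\omega(v)$ be the total received by $v$. Then \eqref{eq:count} reads
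\begin{equation}\label{eq:local}
R\ge\sum_{v\text{ active}}\bigl(H\omega(v)+s\,\mathbf 1\{v\in V'\}\bigr).
\end{equation}

\smallskip\noindent\textbf{Claim.} \emph{Let $\sigma\ne\sigma'$ be exclusive $k$-simplices containing $v$, with $k\ge2$. Then $\omega(v)\ge1$. The inequality is strict unless $k=2$ and $\sigma,\sigma'$ share an edge.}
\smallskip

The shares of $\sigma$ and $\sigma'$ at $v$ add up to $\frac1{k+1}$. Let $\mathcal T$ be the set of facets of $\sigma$ or $\sigma'$ that contain $v$. These have positive dimension, and the share of such a facet is $\frac1{2k}$ if it is heavy and $\frac1{3k}$ if it is light. Any further exclusive $k$-simplex through $v$ has at most two facets in $\mathcal T$. Its share is $\frac1{2(k+1)}\ge\frac2{6k}$, so it can lend $\frac1{6k}$ to each of them.

Let $\tau\in\mathcal T$ have $t$ exclusive cofaces. We bound its own share plus what it is lent. Suppose first that $\tau$ is a facet of just one of $\sigma,\sigma'$, so that it has $t-1$ lenders.
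\begin{itemize}[itemsep=0pt,topsep=0.2em]
\item If $t\in\{1,3\}$, its own share is $\frac1{2k}$ by (F1).
\item If $t=2$, it has at least $\frac1{3k}+\frac1{6k}=\frac1{2k}$ by (F2).
\item If $t\ge4$, it is lent at least $\frac3{6k}=\frac1{2k}$.
\end{itemize}
If $\tau$ is a facet of both $\sigma$ and $\sigma'$, it has at least $\frac1{3k}$. This comes from its own share when $t\in\{2,3\}$, and from two lenders when $t\ge4$.

If $\sigma$ and $\sigma'$ share no facet, then $|\mathcal T|=2k$ and $\omega(v)\ge\frac1{k+1}+1>1$. Otherwise their shared facet contains $v$, and
\[
\omega(v)\ge\frac1{k+1}+\frac{2k-2}{2k}+\frac1{3k}=1+\frac{k-2}{3k(k+1)}.
\]
This proves the claim. By \eqref{eq:balance}, it applies to every vertex of an exclusive simplex of dimension at least two.

\emph{Step 5: conclusion for (b).}
We show that every summand in \eqref{eq:local} exceeds $d$. If the claim applies to $v$, the summand is at least $H>d$. Otherwise $v$ lies in a positive even number of exclusive edges, by \eqref{eq:balance}, and each has share $\frac14$. If there are at least four, the summand is again at least $H$. If there are exactly two, they have opposite signs and distinct midpoints, so $v\in V'$. The summand is then at least $H/2+s=(d+3s)/2>d$. Hence $R>ad$.

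\emph{Step 6: conclusion for (c).}
In a mesh, an exclusive edge lies in a triangle, which is also exclusive. So every active vertex lies in an exclusive triangle and has $\omega(v)\ge1$. Since $H=d$, we obtain $R>ad$ unless $\omega(v)=1$ for \emph{every} active vertex. Suppose that this is the case.

By the claim, the exclusive triangles through an active vertex $v$ pairwise share an edge. Their sides opposite $v$ therefore pairwise intersect. If there were four or more, these sides would form a star. Each leaf $u$ of the star would give an edge $\{v,u\}$ with exactly one exclusive coface. By (F1) we would get $\omega(v)\ge\frac44+\frac46>1$. Hence, by \eqref{eq:balance}, every active vertex lies in exactly two exclusive triangles, and these share an edge.

Now take any exclusive triangle, and mark those of its sides that lie in a second exclusive triangle. Exactly one marked side meets each of its three corners. But each marked side meets two corners, and $3$ is odd. This contradiction shows that $R>ad$.

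In both cases the inequality $R>ad$ contradicts the choice made in Step 3. Therefore $\cH(K_1)=\cH(K_2)$ implies $K_1=K_2$.
\end{proof}

\subsection{Lower bounds and readout}

\lowerprop*
\begin{proof}
By invariance of domain, a nonempty open subset of $\R^q$ has no continuous injection into $\R^H$ when $H<q$. Also, small perturbations of an embedded complex are embedded.

(i) If $H<d$, the map $v\mapsto E(0,v)$ identifies two points in any small ball around a vertex. Moving that vertex to either point gives two distinct complexes with identical states in every round.

(ii) Take an embedded fan of triangles whose apex is adjacent to all the other $n-1$ vertices. Let the vertices range over small disjoint open balls. After two rounds, the color of the apex determines all $n$ positions. Its final state is thus a continuous injective function on an open subset of $\R^{nd}$.
\end{proof}

\readoutprop*
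\begin{proof}
Fix $n$ and two abstract complexes with at most $n$ vertices each. Their final states are smooth functions of at most $2nd$ coordinates. Consider the system
\[
\sum_{\sigma\in K_1}\Psi_i(h^{(L)}_\sigma)-\sum_{\sigma\in K_2}\Psi_i(h^{(L)}_\sigma)=0,\qquad 1\le i\le2nd+1.
\]
Wherever $\cH(K_1)\ne\cH(K_2)$, these functionals are nonzero and involve different functions $\Psi_i$, so they are independent. Apply Lemma~\ref{lem:generic} to the countably many systems of this form. The reverse implication is immediate.
\end{proof}

\subsection{Finite networks for a bounded number of vertices}\label{app:finite}

On complexes with at most $n$ vertices, only finitely many colors, degrees and systems occur in the proofs of Theorem~\ref{thm:main} and Proposition~\ref{prop:readout}. By Lemma~\ref{lem:generic}, the generic functions can then be polynomials. The colors and the sums of logarithms take finitely many values, so polynomial interpolation can replace the logarithms, the exponentials and the bump functions. The function $J$ can be piecewise linear with finitely many pieces, which does not alter any state. Every map is now a composition of polynomials, ReLU and $\tanh$. It is therefore computed exactly by a finite feedforward network with activations ReLU, $\tanh$ and $t\mapsto t^2$. The internal size of these networks depends on $n$, while the dimensions of the states and messages do not.

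\subsection{The Euler characteristic transform}

\ecttheorem*
\begin{proof}
Use boundary messages only. For $D-1$ rounds, each simplex keeps its dimension and averages the barycenters held by its facets. After that, all simplices of dimension less than $D$ hold their barycenters. The last round can therefore produce
\[
h^{(D)}_\sigma=Q(B(\sigma)),\qquad\text{where}\quad Q(X)=\sum_{b\in X}\bigl(f(b),\|b\|^2\bigr)\in\R^H.
\]
Let $\mathcal X$ be the disjoint union of the spaces of multisets of $1,\dots,D+1$ points in $\R^d$. On $\mathcal X$, the map $Q$ is continuous, it is injective by Theorem~\ref{thm:amir}, and it is proper because of its last coordinate. Hence it is a homeomorphism onto a closed subset of $\R^H$.

For a multiset $X$ with $k+1$ points and mean $\bar b$, define
\[
T(Q(X),\nu)=\max_{b\in X}\bigl((k+1)\bar b-kb\bigr)\cdot\nu.
\]
This function is continuous on the closed set $Q(\mathcal X)\times\R^d$, so it extends to $\R^H\times\R^d$ by Tietze's theorem. By \eqref{eq:bary}, $T(h^{(D)}_\sigma,\nu)=t_\nu(\sigma)$, and the formula for the ECT follows.

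For each $k\le D$, the value $T(h^{(D)}_\sigma,\nu)$ of a $k$-simplex is one fixed finite composition of sums and continuous maps, applied to its $k+1$ vertices and to $\nu$. It does not depend on the rest of the complex. If the vertices lie in $\Omega$, each map is evaluated on a fixed compact set. ReLU networks approximate each map uniformly on a compact neighborhood of that set~\citep{leshno}. By uniform continuity, sufficiently accurate approximations change each of these $D+1$ compositions by at most $\delta$.
\end{proof}

\end{document}
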